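\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\codim{\mathrm{codim}\,}

\begin{document}
\title{The Number of Spatial Graph Filters Needed to Express a Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Number of Spatial Graph Filters}
\institute{}
\maketitle

\begin{abstract}
Spatial Graph Convolutional Networks (SGCNs) weigh the neighbors of a node by rectified affine functions of their relative positions. Danel et al.\ proved that $n$ such filters can reproduce any image convolution whose square mask has $n$ entries. Each filter, however, carries three degrees of freedom, and known interpolation theorems for shallow networks do not show how to use them on a planar grid. We determine the optimal number of filters up to an additive constant: (i)~$n/3+O(1)$ filters represent every convolution exactly, (ii)~almost every convolution requires at least $n/3$, and (iii)~for a layer with $c$ output channels on a grid of fixed dimension $t\ge2$, the optimal number is $\frac{c}{c+t}n+O(n^{1-1/t})$, uniformly in the numbers of input and output channels.
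\end{abstract}

\section{Introduction}

Layers designed for graphs and point sets are often compared with Convolutional Neural Networks (CNNs) by asking whether they recover an ordinary convolution when the nodes form a grid. Positive answers are known for graph convolutions with partitioned neighborhoods \cite{niepert} and for multi-head self-attention \cite{cordonnier}. Danel et al.\ \cite[Theorem~1]{danel} gave one for their Spatial Graph Convolutional Network (SGCN). All three constructions use one component for each of the $n$ entries of the mask. In an SGCN every filter requires its own aggregation over the graph, so we would like to know how many filters are really needed.

The question is equivalent to interpolating arbitrary real values on a grid by a ReLU network with one hidden layer. For $n$ points in general position in $\R^t$, Bubeck et al.\ \cite{bubeck} showed that $4\lceil n/t\rceil$ units suffice. For generic points and suitable smooth activations, about $2n/t$ units are enough \cite{zhang,madden}. Several outputs are treated in \cite{elisseeff,madden}, with upper and lower bounds that differ by a constant factor. A grid is far from general position, and for $t=2$ the scalar bounds just quoted do not fall below $n$ in any case. A factor of two is lost in \cite{bubeck,zhang,madden} because one perturbs a network and then subtracts a copy of it. The idea of perturbing a network whose output is zero is due to Zhang et al.\ \cite{zhang}.

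In this paper we keep the perturbation argument and remove the cost of the copy. The main tool is aliasing: a ridge function with very many breakpoints may agree, on the grid, with a function computed by few units. This gives the optimal leading term for images and volumes. To reach an additive constant, we also use the cancelling units to fit the target, in such a way that only boundedly many degrees of freedom of the whole network are wasted.

The results are the following.
\begin{itemize}
\item Every image convolution with a square mask of $n$ entries is represented exactly by at most $n/3+C$ spatial filters, where $C$ is an absolute constant. Almost every convolution needs at least $n/3$ (Theorem~\ref{thm:main}).
\item An explicit bound of the form $n/3+O(\sqrt n)$ improves on \cite{danel} for every mask size, starting from $3\times3$ (Proposition~\ref{prop:small}).
\item In every dimension $t\ge2$, a complete convolutional layer with $c$ output channels needs, in the worst case, $\frac{c}{c+t}n+O_t(n^{1-1/t})$ spatial filters (Theorem~\ref{thm:layers}).
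\end{itemize}

\section{Spatial graph convolutions as shallow networks}

We first recall the SGCN layer and reduce our question to interpolation. We then give the lower bound and the perturbation lemma behind all the upper bounds.

Throughout, $m=2k+1$ with $k\ge1$, the mask is $P=\{-k,\ldots,k\}^t$, and $n=m^t$. We write $\sigma(s)=\max(s,0)$, and $\one_S$ for the indicator of a set $S$.

\subsection{Spatial graph convolutions}\label{sec:model}

Let node $v$ have position $p_v\in\R^t$ and features $h_v\in\R^d$. A spatial filter \cite{danel} with parameters $U\in\R^{t\times d}$ and $b\in\R^d$ computes
\[
\bar h_v(U,b)=\sum_{v'\in N_v}\sigma\bigl(U^T(p_{v'}-p_v)+b\bigr)\odot h_{v'},
\]
where $N_v$ is the neighborhood of $v$ and $\odot$ is the entrywise product. Let $\bar H(U,b)$ be the array of these vectors. A layer concatenates the outputs of $r$ filters and maps them linearly to $\R^c$. The final bias and activation are the same as in a CNN, so we omit them.

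We regard an image $H$, with all sides at least $m$, as a graph in which $N_v$ consists of the pixels in $p_v+P$. For $F\colon P\to\R^c$ and a one-channel image, put $(F*H)(p_v)=\sum_{p\in P}F(p)H(p_v+p)$, with zero padding. An SGCN layer with $r$ filters acts on each input channel as the convolution with a kernel
\begin{equation}\label{eq:net}
\sum_{j=1}^r w_j\,\sigma(\ell_j(p)),\qquad w_j\in\R^c,\quad \ell_j\colon\R^t\to\R\text{ affine},
\end{equation}
and different input channels have independent parameters. We call the summands \emph{units}. Let $\rho(F)$ be the least number of units whose sum equals $F$ on $P$, and let
\[
R(m,t,c)=\max\{\rho(F): F\colon P\to\R^c\}.
\]
A kernel is determined by its action on images with one nonzero pixel. Hence, for every $d$, the number $R(m,t,c)$ is exactly the least number of spatial filters with which an SGCN layer can reproduce every convolutional layer on all images.

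The function $\rho$ is subadditive and invariant under nonzero scaling. The triangular argument of \cite{danel}, which places one threshold before each value of an injective linear form, gives $\rho(F)\le n$. The same argument gives $\rho(F)\le m$ if $F$ depends on one coordinate only.

\subsection{Counting parameters}

The following count is standard, see \cite{elisseeff,madden} for smooth activations.

\begin{lemma}\label{lem:count}
If $r<cn/(c+t)$, then the closure of $\{F:\rho(F)\le r\}$ has Lebesgue measure zero. In particular $R(m,t,c)\ge cn/(c+t)$.
\end{lemma}

\begin{proof}
By homogeneity of $\sigma$, the coefficients of each $\ell_j$ can be taken on the unit sphere $\mathbb S^t$. Our set is therefore the image of $(\mathbb S^t\times\R^c)^r$ under a semialgebraic map. Neither taking such an image nor taking a closure increases dimension \cite[Section~2.8]{bcr}, and $r(c+t)<cn$. \qed
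\end{proof}

In the construction of \cite{danel}, where $t=2$ and $c=1$, all filters share one direction $U$. Under that restriction the same count gives $2r+1\ge n$. We will use different directions for different filters, as the SGCN layer allows.

\subsection{Perturbing a network}

A \emph{network} $\cN$ is a list of units in which no $\ell_j$ vanishes at a point of $P$. Its size is $|\cN|$, and its output \eqref{eq:net} is denoted by $B(\cN)$. The \emph{cut} of the $j$-th unit is $S_j=\{p\in P:\ell_j(p)>0\}$. Near $\cN$ the output is a smooth function of the parameters, and the image of its differential is
\[
T(\cN)=\Bigl\{\sum_j v_j\sigma(\ell_j)+w_j\one_{S_j}\alpha_j\;:\;v_j\in\R^c,\ \alpha_j\text{ affine}\Bigr\}.
\]
If $c=1$ and all $w_j\ne0$, then $T(\cN)$ consists of the sums $\sum_j\one_{S_j}\alpha_j$ and depends only on the cuts. In that case it contains $\one_{S\setminus S'}\alpha$ whenever $S\supset S'$ are cuts of $\cN$ and $\alpha$ is affine.

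The next lemma is the perturbation argument of \cite{bubeck,zhang}, with the cost of cancelling the output kept as a separate term.

\begin{lemma}\label{lem:perturb}
Let $\cN$ be a network.
\begin{enumerate}
\item[(a)] If $T(\cN)$ contains all maps $P\to\R^c$, then $R(m,t,c)\le|\cN|+\rho(B(\cN))$.
\item[(b)] Let $c=1$ and all $w_j\neq0$. For $G\in T(\cN)$ and all sufficiently large $\kappa$, the function $\kappa B(\cN)+G$ is the output of a network with the same weights and cuts as $\cN$. Moreover,
\begin{equation}\label{eq:master}
R(m,t,1)\le|\cN|+\codim T(\cN)+\rho(B(\cN)).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the submersion theorem, for every $F$ and small $\delta>0$ the map $B(\cN)+\delta F$ is a sum of $|\cN|$ units. Subtract $B(\cN)$ and divide by $\delta$.

(b) Write $G=\sum_jw_j\one_{S_j}\alpha_j$ and replace $\ell_j$ by $\kappa\ell_j+\alpha_j$. For large $\kappa$ the signs on $P$ do not change. This proves the first claim and shows that $\rho(G)\le|\cN|+\rho(B(\cN))$. Since units span $\R^P$, some $\codim T(\cN)$ of them span a complement of $T(\cN)$, which gives \eqref{eq:master}. \qed
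\end{proof}

Applying (b) to a single unit, we see that
\begin{equation}\label{eq:two}
\rho(\one_S\alpha)\le2\quad\text{for every cut $S$ and every affine $\alpha$}.
\end{equation}

\section{Sharp relation between SGCNs and CNNs}

This section treats the setting of \cite[Theorem~1]{danel}, that is, $t=2$ and one channel. We prove the optimal bound up to an additive constant, and then a simpler explicit bound for small masks.

\paragraph{Ordering the mask.} Write the points of $P$ as $(x,y)$, where $y$ is the row, and put
\[
\lambda=2x+my.
\]
Since $m$ is odd, $\lambda$ is injective on $P$. For $-k\le y<k$, the consecutive values $my,my+1,\ldots,m(y+1)$ are taken at
\[
(0,y),\ (-k,y+1),\ (1,y),\ (-k+1,y+1),\ \ldots,\ (k,y),\ (0,y+1).
\]
Thus $\lambda$ maps $P^\circ=\{|\lambda|\le km\}$ onto the integers in $[-km,km]$. Three consecutive points of $P^\circ$ are not collinear if the middle value is not a multiple of $m$, because then exactly two of them share a row. The remaining points form two half-rows,
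\[
Z=P\setminus P^\circ=\{x<0,\ y=-k\}\cup\{x>0,\ y=k\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $k\ge1$ and every filter $F$ with $n=(2k+1)^2$ entries, there are $r\le n/3+C$ and SGCN parameters $U_j\in\R^{2\times1}$, $b_j,w_j\in\R$ such that
\[
F*H=\sum_{j=1}^r w_j\bar H(U_j,b_j)\qquad\text{for every image }H.
\]
For almost every $F$, such a representation requires $r\ge n/3$. Thus $R(m,2,1)=n/3+O(1)$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:count}. For the upper bound we may assume $k\ge1000$, since $\rho(F)\le n$. All implied constants below are absolute. By \eqref{eq:master}, it suffices to construct a network with nonzero weights such that
\begin{equation}\label{eq:goal}
|\cN|=n/3+O(1),\qquad \codim T(\cN)=O(1),\qquad \rho(B(\cN))=O(1).
\end{equation}
It will consist of an auxiliary part $\cA$ with about $3m$ units (Step~1) and a main part $\cM$ with one unit for every three points of $P^\circ$ (Step~2). Their outputs nearly cancel. We pay for $\cA$ by thinning $\cM$ along 32 rows (Step~3), and we show that $\cA$ supplies the directions lost in this way (Step~4).

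Write $G\approx G'$ if $\rho(G-G')=O(1)$. A segment of a row is a difference of two nested cuts of the form $\{x+my>s\}$. Hence, by \eqref{eq:two}, $\one_S\alpha\approx0$ whenever $\alpha$ is affine and $\one_S$ is a linear combination of $O(1)$ indicators of cuts and row segments.

\medskip\noindent\textbf{Step 1: the auxiliary network.}
Let $\varepsilon=1/m$. Put $y_i=-k+\frac12$ for $i<0$ and $y_i=k-\frac12$ for $i>0$. The network $\cA$ consists of the following $3m+2$ units:
\begin{align}
&\sigma\bigl(x-i+\varepsilon(y-y_i)\bigr), && 1\le|i|\le k,\label{eq:tilted}\\
&\sigma(x+k+\tfrac12),\quad\sigma(x+\tfrac12),\quad\sigma(x-\tfrac12),\label{eq:three}\\
&-(1+a\varepsilon)\,\sigma(x+ay-2j+\tfrac12), && a=\pm1,\ |j|\le k.\label{eq:diag}
\end{align}

The cut of \eqref{eq:tilted} is $\{x\ge i\}\setminus\{(i,-k)\}$ for $i<0$, and $\{x>i\}\cup\{(i,k)\}$ for $i>0$. Together with the cuts of \eqref{eq:three}, these form a chain starting with $P$. Each piece into which this chain divides $P$ consists of at most one column of $P^\circ$ and at most one point of $Z$, which lies off the line of that column. On such a piece, an affine function can be any affine function of $y$ on the column and take any value at the extra point. For fixed $a$, the cuts of \eqref{eq:diag} divide $P$ into the strips $x+ay\in\{2j,2j+1\}$, and every function of $x+ay$ is affine on each strip. Consequently, $T(\cA)$ contains all functions supported on $Z$ and all functions
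\begin{equation}\label{eq:ridge}
G(x,y)=\sum_{a=-1}^{1}\bigl(g_a(x+ay)+y\,h_a(x+ay)\bigr),\qquad h_{\pm1}(2j)=h_{\pm1}(2j+1),
\end{equation}
where the sequences $g_a,h_a$ are otherwise arbitrary. In particular it contains $x^2$, $xy$ and $(x+y)^2$, and so all polynomials of degree at most two.

We now compute the output. At $(x,y)$ the units \eqref{eq:tilted} sum to
\[
\sum_{-k\le i<x,\ i\ne0}\bigl(x-i+\varepsilon(y-y_i)\bigr)+\varepsilon\,\sigma(y-y_x),
\]
where the last term is absent for $x=0$. This differs from $x^2/2+\varepsilon xy$ by a function that is affine on each of five sets: $\{x<0\}\setminus Z$, $\{x=0\}$, $\{x>0\}\setminus Z$ and the two half-rows of $Z$. Next, $\sum_{|j|\le k}\sigma(s-2j+\frac12)$ has second difference $\frac12$ at every integer $s$ with $|s|\le2k$, so on these integers it is $s^2/4$ plus an affine function. Therefore
\begin{equation}\label{eq:BA}
B(\cA)\approx\frac{x^2}2+\varepsilon xy-\frac{1+\varepsilon}4(x+y)^2-\frac{1-\varepsilon}4(x-y)^2=-\frac{y^2}2.
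\end{equation}

\medskip\noindent\textbf{Step 2: the main network.}
Let $\cM_0$ consist of the units $\sigma(\lambda-\theta)$ with thresholds $\theta\in\frac32+3\mathbb Z$, $|\theta|<km$. Then $|\cM_0|=(n-m)/3+O(1)$. On $P^\circ$ the output is a function of $\lambda$ whose second difference is $0$ at multiples of $3$ and $\frac12$ at other integers. It is thus a quadratic polynomial in $\lambda$ plus a $3$-periodic function of $\lambda$. Modulo $3$ we have $\lambda\equiv-(x+ay)$, where $a\in\{-1,0,1\}$ and $a\equiv-m$. So the periodic part has the form \eqref{eq:ridge}. The values on $Z$ are unrestricted in $T(\cA)$, and hence
\begin{equation}\label{eq:alias}
B(\cM_0)\in T(\cA).
\end{equation}

The cuts of $\cM_0$ divide all but $O(1)$ points of $P^\circ$ into triples $\lambda\in\{3j-1,3j,3j+1\}$. A triple can be collinear only if its middle point is the center of a row. We now modify the network near these centers. This removes the degeneracy and adds a multiple of $y^2$ to the output.

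Let $\kappa\ge1$ be a parameter. For each $y_0$ with $|y_0|<k$, use the affine coordinates $\mu=\lambda-my_0$ and $\eta=y-y_0$. On $P$ we have
\begin{equation}\label{eq:far}
\mu\ge(\eta-1)m+1\ \text{ if }\eta\ge1,\qquad \mu\le(\eta+1)m-1\ \text{ if }\eta\le-1.
\end{equation}

If $3\nmid my_0$, then $\cM_0$ contains one of the two units $\sigma(\mu\pm\frac12)$. Replace it by $\sigma(\mu\pm\frac12+\kappa\eta)$. By \eqref{eq:far}, its cut is unchanged and the output increases by $\kappa\sigma(\eta)$.

If $3\mid my_0$, replace $\sigma(\mu+\frac32)$, $\sigma(\mu-\frac32)$, $\sigma(\mu-\frac92)$ by
\begin{equation}\label{eq:swap}
\sigma(\mu+\tfrac32+\kappa\eta),\qquad\sigma(\mu-\tfrac32-3\eta),\qquad\sigma(\mu-\tfrac92+3\eta).
\end{equation}
Again the output increases by $\kappa\sigma(\eta)$, as we check row by row using \eqref{eq:far}. For $\eta\le-2$ all six units vanish. For $\eta=-1$ both sums equal $\sigma(\mu+\frac32)$. For $\eta=0$ nothing changes. For $\eta=1$ the first unit gains $\kappa$ and the other two are exchanged. For $\eta\ge2$ all six arguments are positive and the sums differ by $\kappa\eta$.

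In this second case we call $\{-4\le\mu\le7\}$ a \emph{window}. It is a union of four triples. Denote its points by $p_\mu$, so that $\eta=0$ for even $\mu$ and $\eta=\mathrm{sign}\,\mu$ for odd $\mu$. The cuts of \eqref{eq:swap} are
\[
S_1=\{\mu\ge0\},\quad S_2=\{p_{-1},p_2\}\cup\{\mu\ge4\},\quad S_3=\{p_3\}\cup\{\mu\ge5\},
\]
and the two neighboring units have cuts $S_0=\{\mu\ge-4\}$ and $S_4=\{\mu\ge8\}$. For affine $\alpha_1,\ldots,\alpha_4$, the function
\begin{equation}\label{eq:window}
\alpha_1(\one_{S_0}-\one_{S_1})+\alpha_2(\one_{S_1}-\one_{S_3})+\alpha_3(\one_{S_2}-\one_{S_3})+\alpha_4(\one_{S_3}-\one_{S_4})
\end{equation}
is supported on the window. Suppose that it vanishes. The points $p_{-4},p_{-3},p_{-2}$ give $\alpha_1=0$, and $p_5,p_6,p_7$ give $\alpha_4=0$. Then $\alpha_2$ vanishes at $p_0,p_1$, and $\alpha_3$ vanishes at $p_{-1},p_3$. The sum $\alpha_2+\alpha_3$ vanishes at $p_2,p_4$, and hence at $p_0$, which is on the same row. So $\alpha_3$ vanishes at the noncollinear points $(\mu,\eta)=(-1,-1),(0,0),(3,1)$, and $\alpha_3=0$. Finally $p_0,p_1,p_2$ give $\alpha_2=0$. There are twelve parameters and twelve points, so every function supported on the window has the form \eqref{eq:window}.

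\medskip\noindent\textbf{Step 3: thinning.}
Choose an odd $L_0\in[k,k+5]$ with $2L_0\equiv m\pmod3$. Among the even integers in $[-k,k-1]$, call the 20 smallest and the 12 largest \emph{special rows}. Split them into eight groups of consecutive even integers, and give each group a shift $L\in\{L_0,L_0+6\}$ and a parity. For each of the two shifts there are four groups:
\[
\begin{array}{l|cccc}
\text{location}\ &\ \text{bottom}\ &\ \text{bottom}\ &\ \text{top}\ &\ \text{top}\ \\
\text{parity}&\text{odd}&\text{even}&\text{odd}&\text{even}\\
\text{number of rows}\ &6&4&4&2
\end{array}
\]

Fix a special row $y_0$ with shift $L$. Let $X(y_0)$ be the set of integers in $[100,k-100]$ with the parity of its group. Put $\nu=x+L(y-y_0)$. Let $\omega(s)=1$ if $3\mid s$, and $\omega(s)=\frac32$ otherwise. Remove the units with thresholds in $(my_0+10,\,m(y_0+1)-10)$. None of them was modified in Step~2 or used in a window. For each $\xi\in X(y_0)\cup(X(y_0)-2)$, insert the single unit
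\begin{equation}\label{eq:quad}
\sigma\Bigl(\sum_{s=\xi+1}^{\xi+2}\omega(2s+my_0)\,(\nu-s)\Bigr).
\end{equation}
We have removed $m/3+O(1)$ units and inserted $m/4+O(1)$.

Since $\nu$ is an integer on $P$, the unit \eqref{eq:quad} has cut $\{\nu\ge\xi+2\}$, and on $P$ it equals $\sum_{s=\xi+1}^{\xi+2}\omega(2s+my_0)\sigma(\nu-s)$. Note that $\nu\le0$ below row $y_0$ and $\nu\ge k$ above row $y_0+1$.

We claim that the sums of the removed and of the inserted units are related by $\approx$. Both sums vanish below row $y_0$, and both are affine above row $y_0+1$. On the two remaining rows, we compare second differences in $x$. For $\sigma(\lambda-\theta)$ this difference is $\sigma(2-|\lambda-\theta|)$, and its sum over all $\theta\in\frac32+3\mathbb Z$ is $\omega(\lambda)$. So, apart from $O(1)$ points, the removed sum has second difference $\omega(\lambda)$ on
\[
\Lambda(y_0)=\{my_0<\lambda<m(y_0+1)\}=\{x>0,\ y=y_0\}\cup\{x<0,\ y=y_0+1\}
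\]
and zero elsewhere. The inserted sum has second difference $\omega(2s+my_0)$ at $(s,y_0)$ and at $(s-L,y_0+1)$, for each $s$ occurring in \eqref{eq:quad}, and zero elsewhere. These points cover all but $O(1)$ points of $\Lambda(y_0)$. At both of them $\lambda\equiv2s+my_0\pmod3$, because $2L\equiv m$. The two rows therefore split into $O(1)$ segments on which the difference of the sums is affine. This proves the claim.

The differences of consecutive cuts of \eqref{eq:quad} are the parallelograms
\[
\{(\xi,y_0),\ (\xi+1,y_0),\ (\xi-L,y_0+1),\ (\xi+1-L,y_0+1)\},\qquad\xi\in X(y_0),
\]
which also cover all but $O(1)$ points of $\Lambda(y_0)$. Let $\partial G(x,y)=G(x+1,y)-G(x,y)$. A function $G$ is affine on such a parallelogram exactly when
\[
E_G(\xi,y_0):=\partial G(\xi,y_0)-\partial G(\xi-L,y_0+1)
\]
is zero.

Let $\cM_\kappa$ be the network obtained from $\cM_0$ by all the changes in Steps~2 and~3. Its cuts do not depend on $\kappa$. The set $P^\circ$ is the disjoint union of the windows, the remaining intact triples (which are not collinear), the parallelograms, and a set $\Omega$ of $O(1)$ points. We conclude that
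\begin{equation}\label{eq:TM}
T(\cM_\kappa)\supset\{G:\ G=0\text{ on }Z\cup\Omega,\ \text{all }E_G(\xi,y_0)=0\}.
\end{equation}

\medskip\noindent\textbf{Step 4: recovering the lost directions.}
We show that the numbers $E_G(\xi,y)$, for all special rows $y$ and all $\xi\in X(y)$, can be prescribed arbitrarily with $G$ of the form \eqref{eq:ridge}. We treat ridge functions through polynomials in a shift operator, as is customary in discrete tomography \cite{hajdu}.

Let $\phi_a(s)=g_a(s+1)-g_a(s)$ and $\psi_a(s)=h_a(s+1)-h_a(s)$. These sequences are arbitrary, except that $\psi_{\pm1}$ vanish at even integers. For a special row $y$ with shift $L$,
\begin{equation}\label{eq:E}
E_G(\xi,y)=\sum_{a=-1}^1\bigl(\Phi_{a,L}(\xi+ay)+y\,\Psi_{a,L}(\xi+ay)\bigr),
\end{equation}
where
\begin{align*}
\Psi_{a,L}(s)&=\psi_a(s)-\psi_a(s-L+a),\\
\Phi_{a,L}(s)&=\phi_a(s)-\phi_a(s-L+a)-\psi_a(s-L+a).
\end{align*}
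As $L$ is odd, $\Psi_{\pm1,L}$ vanish at even integers. Put $I=[60,k-60]$. The arguments $\xi+ay$ in \eqref{eq:E} lie in $I-ak$ for the bottom rows and in $I+ak$ for the top rows.

We first check that, on these intervals, the sequences $\Phi_{a,L}$ and $\Psi_{a,L}$ can be prescribed independently for both shifts, subject only to the parity condition. Let $o=\pm ak$. For $s\in I+o$, the arguments $s-L+a$ lie in $(-k,0)+o$. On the latter interval solve the recurrence
\[
\psi_a(s-L_0+a)-\psi_a(s-L_0-6+a)=\Psi_{a,L_0+6}(s)-\Psi_{a,L_0}(s),\qquad s\in I+o,
\]
with zero initial values. Then set $\psi_a(s)=\Psi_{a,L_0}(s)+\psi_a(s-L_0+a)$ on $I+o$. For $a=\pm1$ this preserves vanishing at even integers. Once $\psi_a$ is known, $\phi_a$ is found in the same way. The definitions do not conflict, because $I$ and $(-k,0)$ are disjoint, and so are the four intervals $I\pm k$ and $(-k,0)\pm k$.

It remains to solve \eqref{eq:E} for $\Phi$ and $\Psi$. All special rows are even, so $\xi+ay$ has the parity of $\xi$. Hence groups with different shifts or different parities involve disjoint unknowns. A top group shares with the corresponding bottom group only the unknowns with $a=0$. We solve the bottom groups first, and treat the terms with $a=0$ as known in the top groups. Dropping the index $L$, the unknown sequences are
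\[
\begin{array}{llll}
\text{bottom, odd:}&\ \Phi_{\pm1},\Phi_0,\Psi_{\pm1},\Psi_0;\qquad&\text{top, odd:}&\ \Phi_{\pm1},\Psi_{\pm1};\\
\text{bottom, even:}&\ \Phi_{\pm1},\Phi_0,\Psi_0;&\text{top, even:}&\ \Phi_{\pm1}.
\end{array}
\]
In each group their number equals the number $J$ of rows.

Write the rows of a group as $y_*+2j$ with $0\le j<J$. Extend the prescribed values by zero to all $\xi$ of the given parity, and let $z$ be the shift by $2$ on two-sided sequences indexed by this parity class. After translating the unknowns by $ay_*$, the system \eqref{eq:E} has a $J\times J$ matrix $D$ over $\R[z,z^{-1}]$. The column of $\Phi_a$ is $(z^{aj})_j$, and the column of $\Psi_a$ is $((y_*+2j)z^{aj})_j$. Whenever the second column is present, so is the first, and column operations turn the second into $(jz^{aj})_j$. Up to nonzero column factors, the result is a confluent Vandermonde matrix with distinct nodes among $z^{-1},1,z$. Thus $\det D\ne0$.

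A nonzero Laurent polynomial in $z$ is surjective on two-sided sequences, since the corresponding recurrence can be solved forwards and backwards. As $D\,\mathrm{adj}(D)=(\det D)\,\mathrm{Id}$, the matrix $D$ is surjective too. Restricting the solutions to the intervals above completes the step.

\medskip\noindent\textbf{Step 5: conclusion.}
By \eqref{eq:alias} and Lemma~\ref{lem:perturb}(b), for large $\kappa$ there is a network $\cA_\kappa$ with the weights and cuts of $\cA$ whose output is $\kappa B(\cA)-B(\cM_0)$. Fix such a $\kappa\ge1$, and let $\cN$ be the union of $\cA_\kappa$ and $\cM_\kappa$. We verify \eqref{eq:goal}. The size is
\[
|\cN|=3m+\frac{n-m}3-32\Bigl(\frac m3-\frac m4\Bigr)+O(1)=\frac n3+O(1).
\]
On $P$, the sum $\sum_{|y_0|<k}\sigma(y-y_0)$ is $y^2/2$ plus an affine function. Steps~2 and~3 and \eqref{eq:BA} therefore give
\[
B(\cN)\approx\kappa\Bigl(B(\cA)+\sum_{|y_0|<k}\sigma(y-y_0)\Bigr)\approx0,
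\]
where the constants do not depend on $\kappa$ because $\rho$ is scale invariant. Finally, given $F$, Step~4 provides $G\in T(\cA)$ with all $E_{F-G}(\xi,y_0)=0$. By \eqref{eq:TM}, the part of $F-G$ on $P^\circ\setminus\Omega$ lies in $T(\cM_\kappa)$. Its part on $Z$ lies in $T(\cA)=T(\cA_\kappa)$. Hence $\codim T(\cN)\le|\Omega|=O(1)$. \qed
\end{proof}

\paragraph{Small masks.} The constant $C$ obtained above is large, and we have not optimized it. A more direct use of aliasing gives a bound that is below $n$ for every mask size, see Table~\ref{tab:small}.

\begin{proposition}\label{prop:small}
For every odd $m\ge3$ we have $R(m,2,1)\le(m+1)\lceil m/3\rceil+m$.
\end{proposition}

\begin{proof}
For $m=3$, the network with units $\sigma(\lambda+\frac72)$ and $\sigma(\lambda+\frac12)$ has $\dim T=6$, so \eqref{eq:master} gives $2+3+2=7$.

Let $m\ge5$ and $J=\lceil m/3\rceil\ge2$. Let $f$ be the $m$-periodic piecewise linear function with value $j(J-j)$ at the breakpoints $qm+3j-\frac12$, where $q\in\mathbb Z$ and $0\le j<J$. Within a period its slopes strictly decrease from a positive to a negative value. Hence $f(\lambda)$ is, on $P$, the output of a network with nonzero weights and one unit for each breakpoint with $-k-1\le q\le k$. The cuts of these $(m+1)J$ units divide $P$ into affinely independent sets, so $T=\R^P$. Since $f(\lambda)=f(2x)$ on $P$, the output has $\rho\le m$, and Lemma~\ref{lem:perturb} applies. \qed
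\end{proof}

\begin{table}
\caption{Number of spatial filters needed to express every $m\times m$ convolution.}
\label{tab:small}
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lrrrrrr}
\hline
$m$ & 3 & 5 & 7 & 9 & 15 & 31\\
\hline
Upper bound of \cite{danel} & 9 & 25 & 49 & 81 & 225 & 961\\
Upper bound of Proposition~\ref{prop:small} & 7 & 17 & 31 & 39 & 95 & 383\\
Lower bound of Lemma~\ref{lem:count} & 3 & 9 & 17 & 27 & 75 & 321\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Complete layers: several channels and higher dimensions}

In a complete layer the spatial filters are shared by all $c$ output channels. We show that the count of Lemma~\ref{lem:count} still gives the correct leading term, for images and for grids of any higher dimension. The assumption $t\ge2$ is necessary. For $t=1$, the filter $(-1)^x$ has $m-2$ second differences of alternating signs. A unit contributes to at most two adjacent ones, with a common sign, so at least $m-2$ units are needed.

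\begin{theorem}\label{thm:layers}
For every $t\ge2$ there is a constant $C_t$ such that, for all $m$ and all $c\ge1$,
\[
\frac{c}{c+t}\,m^t\le R(m,t,c)\le\frac{c}{c+t}\,m^t+C_t\,m^{t-1}.
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:count}. Below, implied constants depend only on $t$. Since $R$ is nondecreasing in $m$, we may increase $m$ by $O(1)$ and assume that $m>t+2$ and $m\equiv1\pmod{t!}$. Translate the mask to $P=\{0,\ldots,m-1\}^t$.

\medskip\noindent\textbf{Step 1: ordering the mask.}
Put $\lambda_1=x_1$ and $\lambda_j=jx_j+m\lambda_{j-1}$ for $2\le j\le t$. The residue of $\lambda_j$ modulo $m$ determines $x_j$, so by induction $\lambda_j$ is injective on $\{0,\ldots,m-1\}^j$. Call an integer $N$ \emph{$j$-good} if $N,\ldots,N+j$ are the values of $\lambda_j$ at affinely independent points of this grid. There are $m-1$ integers that are $1$-good.

Suppose that $q-j+1$ is $(j-1)$-good, and let $N\in I_q:=\{qm,\ldots,qm+m-1\}$. Exactly one $s\in\{q-j+1,\ldots,q\}$ satisfies $ms\equiv N\pmod j$. Since $0\le N-ms<jm$, the value $N$ is taken at the grid point with $\lambda_{j-1}=s$ and $x_j=(N-ms)/j$. Any $j+1$ consecutive elements of $I_q$ use every such $s$, and one of them twice. The corresponding points project onto an affine basis of $\R^{j-1}$, with two distinct points in one fiber, so they are affinely independent. Thus $I_q$ contains at least $m-j$ integers that are $j$-good. By induction, at least $\prod_{i\le j}(m-i)$ integers are $j$-good.

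Let $\lambda=\lambda_t$, and call $I_q$ \emph{good} if $q-t+1$ is $(t-1)$-good. The values of $\lambda$ lie in $I_0\cup\dots\cup I_Q$ with $Q=m^{t-1}+O(m^{t-2})$, and all but $O(m^{t-2})$ of these intervals are good. In a good interval, any $t+1$ consecutive integers are taken at affinely independent points.

\medskip\noindent\textbf{Step 2: a network with periodic output.}
For each $N\in I_0\cup\dots\cup I_Q$ take a unit $w_N\sigma(\lambda-N+\frac12)$, with the following weights. At the beginning of each interval mark $J=\lfloor(m-2)/(c+t)\rfloor$ blocks of $c+t$ consecutive integers. For $i\le c$, the $i$-th element of a block receives the $i$-th standard basis vector of $\R^c$. All other weights are zero, except for the last two in the interval, which are determined by
\[
\sum_{N\in I_q}w_N=0,\qquad\sum_{N\in I_q}Nw_N=0.
\]
The weights are the same in every interval, and the units of $I_q$ sum to zero whenever the integer $\lambda$ lies outside $I_q$. So the output depends only on $\lambda$ modulo $m$, that is, only on $x_t$. It therefore has $\rho\le m$.

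In every good interval delete the last $t$ units of each block, and call the resulting network $\cN$. The deleted weights are zero, so the output is unchanged. A good interval keeps $m-tJ\le\frac{c}{c+t}m+t+2$ units, and any other interval keeps $m$. Hence
\[
|\cN|+\rho(B(\cN))\le\frac{c}{c+t}\,m^t+O(m^{t-1}).
\]

\medskip\noindent\textbf{Step 3: the differential is surjective.}
Partition $P$ into the blocks of good intervals and single points, and order the parts by $\lambda$. The elements of $T(\cN)$ coming from the units of one part vanish on all earlier parts. It is thus enough to show that they take arbitrary values on that part. For a single point, we vary the weight of its unit.

Consider a block $p_1,\ldots,p_{c+t}$, and put $\theta_j=\lambda(p_j)-\frac12$. In output coordinate $i$, its units contribute the functions
\[
\sum_{j=1}^c v_{j,i}\,\sigma(\lambda-\theta_j)+\one_{\{\lambda>\theta_i\}}\,\alpha_i,\qquad v_{j,i}\in\R,\ \alpha_i\text{ affine},
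\]
and different coordinates have independent parameters. Use the terms $j=1,\ldots,i-1$ to fit the values at $p_1,\ldots,p_{i-1}$, in this order. All other terms vanish at these points. On $p_i,\ldots,p_{c+t}$ the other terms span all affine functions, together with the functions
\[
\sigma(\theta_j-\lambda)=\sigma(\lambda-\theta_j)-(\lambda-\theta_j),\qquad i<j\le c.
\]
An affine function fits the values at $p_c,\ldots,p_{c+t}$, since these points are affinely independent. For $j=c,c-1,\ldots,i+1$, the function $\sigma(\theta_j-\lambda)$ then corrects the value at $p_{j-1}$ without changing the values at later points of the block. So $T(\cN)$ contains all maps $P\to\R^c$, and Lemma~\ref{lem:perturb}(a) gives the theorem. \qed
\end{proof}

\section{Conclusion}

An SGCN layer needs $n/3+O(1)$ filters to express an arbitrary image convolution with $n$ entries, against the $n$ filters of the original construction. Equivalently, a ReLU network with one hidden layer interpolates arbitrary values on a square grid with only a bounded number of units beyond the parameter count. With $c$ output channels and in any dimension $t\ge2$, the parameter count $\frac{c}{c+t}n$ remains the correct leading term. Both results rely on aliasing, which makes the output of a large network cheap to cancel on a grid.

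We have not determined the exact value of $R(m,2,1)$, and we do not know whether the error term in Theorem~\ref{thm:layers} can be replaced by a constant depending only on $c$ and $t$. Our results concern exact representation, and they do not address whether training finds such representations.

\end{document}
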